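# Sharp Accuracy Limits for Augmented Lagrangian Methods with Thin Contact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method of Kanzow, Steck and Wachsmuth treats pointwise inequality constraints by an $L^2$ penalty and a bounded multiplier estimate. We ask how accurate the optimal value of its subproblem can be, for a penalty parameter $\rho$, when the multiplier is chosen in the best possible way. We consider KKT points whose $\delta$-active sets have measure $O(\delta^\alpha)$. Assume linear independence, second-order sufficiency and some regularity conditions, and exclude two borderline cases. Then the best local value error is zero or has exact order $\rho^{-2/\alpha}$ or $\rho^{-1/\alpha}$, depending on the Hessian of the Lagrangian. In the same setting, bounded multipliers give asymptotically the same error as Moreau-Yosida regularization, of order $\rho^{-1/(1+\alpha)}$. We also construct two semilinear control problems with Slater points and quadratic growth. In the first, no multiplier improves the order of the Moreau-Yosida value error. In the second, the least possible error in the control has exact order $\rho^{-1/2}$.

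**Keywords.** Augmented Lagrangian method, Moreau-Yosida regularization, safeguarding, duality gap, state constraints, lower bounds.

## 1 Introduction

Let $X$ be a real Banach space and $\Omega\subset\mathbb R^d$ a bounded domain, and let $f:X\to\mathbb R$ and $g:X\to C(\bar\Omega)$ be twice continuously differentiable. We study the accuracy which augmented Lagrangian methods can attain on the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0. \tag{P}$$

The method of Kanzow, Steck and Wachsmuth [9] successively minimizes functions of the form

$$L_\rho(x,w):=f(x)+P_\rho(g(x),w),\qquad P_\rho(z,w):=\frac{\|(w+\rho z)_+\|_Z^2-\|w\|_Z^2}{2\rho},$$

where $Z:=L^2(\Omega)$, $\rho>0$ and $0\le w\in Z$. (We have subtracted a term which does not depend on $x$.) The estimate $w$ must stay below a fixed safeguard $w^{\max}\in Z$ but is otherwise free. The choice $w=0$ is Moreau-Yosida regularization, and the experiments in [9] show a small advantage for nonzero $w$. This raises the question of how much a better rule for $w$, or a larger safeguard, could achieve.

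To make the question precise, fix a KKT point $\bar x$ and a neighborhood $U$ of $\bar x$. For $R\in[0,\infty]$, put

$$E(\rho,w):=f(\bar x)-\inf_{x\in U}L_\rho(x,w),\qquad E_R(\rho):=\inf\{E(\rho,w)\mid 0\le w\in Z,\ \|w\|_Z\le R\}.$$

Thus $E(\rho,w)\ge0$ is the value error of the subproblem, $E_0$ is the Moreau-Yosida error, and $E_\infty$ is the duality gap at fixed $\rho$. A lower bound for $E_\infty$ applies to every multiplier rule.

For finitely many constraints and small $U$, second-order sufficiency gives $E_\infty(\rho)=0$ for large $\rho$ [1, 12]. For infinitely many constraints, the existence of augmented Lagrange multipliers is studied in [4, 13]. Dolgopolik [7] shows that dual attainment is necessary for bounded multipliers and penalty parameters, whatever the updating rule. These results are qualitative. For $w=0$, rates for state-constrained control problems were obtained by Hintermüller, Schiela and Wollner [8]. Later methods weaken the safeguard of [9]. Karl, Neitzel and Wachsmuth [10] obtain multipliers which are bounded in $L^1$, and the finite-dimensional elastic methods of [2, 6] let the safeguard grow with $\rho$. We know of no earlier result on the order of $E_\infty$ or on the dependence of $E_R$ on $R$.

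We determine both for thin contact sets, meaning that $\{g(\bar x)\ge-\delta\}$ has measure $O(\delta^\alpha)$ for some $\alpha>0$. Let $Q$ be the Hessian of the Lagrangian, $T$ the linearized feasible cone, and $N:=T\cap(-T)$. Under the linear independence and regularity conditions of Assumption 2.1, and for small $U$ and large $\rho$, Theorem 5.1 gives

$$E_R(\rho)\asymp\Gamma(\rho)+\min\{\rho^{-1/(1+\alpha)},\,R^{-2/\alpha}\} \tag{1}$$

uniformly in $R$, where $\Gamma$ is as follows.

| Case | Behavior of $Q$ | $\Gamma(\rho)$ |
|---|---|---|
| (i) | positive on $X$ | $0$ |
| (ii) | positive on $T$, negative somewhere on $X$ | $\rho^{-2/\alpha}$ |
| (iii) | positive on $N$, negative somewhere on $T$ | $\rho^{-1/\alpha}$ |
| (iv) | negative somewhere on $N$ | $\rho^{-1/(1+\alpha)}$ |

In case (iv), the lower bound requires a sufficiently regular negative direction. The matching upper bound is proved for local solutions with $\alpha=d/2$ and constraints which are $C^2$ on $\bar\Omega$, and for the control problem of Section 6.2.

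Removing the safeguard can therefore improve the order of the error in the first three cases, but not in the fourth. For that case we also give examples in which the best multiplier removes an arbitrarily small fraction of the Moreau-Yosida error.

Section 2 collects the assumptions. Sections 3 and 4 prove the lower and upper bounds, and Section 5 combines them. Section 6 contains the examples, two of which belong to the class of control problems considered in [9]. Section 7 discusses the scope of the results.

**Notation:** We write $(\cdot,\cdot)$ for the scalar product of $Z$, $z_\pm:=\max\{\pm z,0\}$, and $|S|$ for the Lebesgue measure of $S$. The positive constants $c,C$ may change from line to line. They may depend on the problem and on $U$, but not on $\rho$, $w$ or $R$. The relation $a\asymp b$ means $cb\le a\le Cb$. We set $0^{-2/\alpha}:=\infty$ and $\infty^{-2/\alpha}:=0$. A quadratic form is *positive on* a cone if it is positive at every nonzero element of the cone.

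## 2 Preliminaries and Assumptions

Throughout, $\bar x$ is feasible, $\varphi:=-g(\bar x)$, and the contact set $A:=\{t\in\bar\Omega\mid\varphi(t)=0\}$ lies in $\Omega$. We are given a nonzero, finite, nonnegative measure $\mu$ on $A$ such that

$$\mathcal L(x):=f(x)+\int_A g(x)\,d\mu\qquad\text{satisfies}\qquad\mathcal L'(\bar x)=0.$$

We define $Q(h):=\mathcal L''(\bar x)[h,h]$ and

$$T:=\{h\mid g'(\bar x)h\le0\text{ on }A\},\qquad N:=\{h\mid g'(\bar x)h=0\text{ on }A\}.$$

The mean of a function $z$ over the ball $B(t,\varepsilon)$ is denoted by $M_\varepsilon z(t)$.

**Assumption 2.1.**

- **(A1)** The restrictions of $g'(\bar x)v$, $v\in X$, to $A$ are dense in $C(A)$.
- **(A2)** $|\{\varphi\le\delta\}|\le C\delta^\alpha$ for all $\delta>0$, where $\alpha>0$.
- **(A3)** The support of $\mu$ is $A$. There are $q>0$ and $s\in[0,d)$ with $\alpha=(d-s)/q$ such that $\varphi\le C\operatorname{dist}(\cdot,A)^q$ and $\mu(B(t,\varepsilon))\le C\varepsilon^s$ for all balls. Moreover, for $x$ near $\bar x$ and small $\varepsilon$, the function $z:=g(x)-g(\bar x)$ satisfies
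$$\int_A|M_\varepsilon z-z|\,d\mu\le C\varepsilon^{q/2}\|x-\bar x\|. \tag{2}$$
- **(A4)** $X$ is a Hilbert space, and $Q$ is the sum of a coercive and a weakly sequentially continuous quadratic form.

The lower bounds use only (A1) and (A2). Condition (A1) is a linear independence condition. It makes the multiplier unique and implies the linearized Slater condition, hence the Zowe-Kurcyusz condition used in [9]. By (A2), $\mu$ is singular. If $\mu$ has support $A$, then $N$ is the critical cone, and positivity of $Q$ on $N$ is the usual second-order sufficient condition.

The model for (A2) and (A3) is an $s$-dimensional contact set with $\varphi\asymp\operatorname{dist}(\cdot,A)^q$. Quadratic contact at finitely many points gives $\alpha=d/2$, conical contact gives $\alpha=d$, and quadratic contact along a hypersurface gives $\alpha=1/2$. For $q\le2$, inequality (2) holds if $g$ is locally Lipschitz with values in $C^{0,q/2}(\bar\Omega)$.

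We will use three elementary facts. First, pointwise minimization gives Rockafellar's representation [12]

$$P_\rho(z,w)=\min\Big\{(w,p)+\frac\rho2\|p\|_Z^2\ \Big|\ p\in Z,\ p\ge z\Big\}. \tag{3}$$

For $w\ge0$, it follows that

$$(w,z)+\frac\rho2\|z_+\|_Z^2\le P_\rho(z,w)\le(w,z_+)+\frac\rho2\|z_+\|_Z^2. \tag{4}$$

Second, (A2) shows that, for $\sigma>0$,

$$z\le\sigma-\varphi/2\quad\Longrightarrow\quad\|z_+\|_Z^2\le C\sigma^{2+\alpha}. \tag{5}$$

Third, if $z\in C(\bar\Omega)$ is negative on $A$, then

$$-\varphi+\tau z+o(\tau)\le0\quad\text{on }\bar\Omega\text{ for small }\tau>0, \tag{6}$$

where $o(\tau)$ refers to the maximum norm. Indeed, $z\le-c$ near $A$, and $\varphi\ge c$ elsewhere.

The following lemma relates $E$ to computable residuals.

**Lemma 2.2.** *Suppose that (A1) holds and that $\bar x$ is a local solution. Then*

$$f(\bar x)-f(x)\le C\|g_+(x)\|_\infty \tag{7}$$

*for $x$ near $\bar x$. If such a point $x$ minimizes $L_\rho(\cdot,w)$ over $U$ up to a tolerance $\eta$, then*

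$$E(\rho,w)\le C\|g_+(x)\|_\infty+(w,g_-(x))+\eta.$$

*Proof.* Choose $v$ with $g'(\bar x)v\le-2$ on $A$. For $x'$ near $\bar x$, we have $g'(x')v\le-1$ on a fixed neighborhood of $A$ and $g(x')<0$ outside it. Hence $x+\|g_+(x)\|_\infty v$ is feasible for $x$ near $\bar x$. Since $f$ is locally Lipschitz, this gives (7). The second claim follows from $E(\rho,w)\le f(\bar x)-L_\rho(x,w)+\eta$ and (4). ∎

A lower bound for $E$ is therefore a lower bound for the infeasibility plus the complementarity error of the pair $(x,w)$. The latter is measured as in the asymptotic KKT conditions of [9].

We also need a version of Finsler's lemma. The argument is standard for Legendre forms, cf. [3].

**Lemma 2.3.** *Let $X$ and $Q$ be as in (A4). Let $\Psi:X\to[0,\infty)$ be convex, continuous and positively homogeneous of degree two. If $Q$ is positive on $\{\Psi=0\}$, then there are $\theta,c>0$ with $Q(h)+\theta\Psi(h)\ge c\|h\|^2$ for all $h$.*

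*Proof.* Otherwise there are unit vectors $h_n$ with $Q(h_n)+n\Psi(h_n)\le1/n$. A subsequence converges weakly to some $h$. Weak lower semicontinuity gives $\Psi(h)=0$ and $Q(h)\le0$, so $h=0$. The weakly continuous part of $Q(h_n)$ then tends to zero along the subsequence. Coercivity of the other part contradicts $Q(h_n)\le1/n$. ∎

## 3 Lower Bounds

In this section, $U$ is any neighborhood of $\bar x$. In particular, $U=X$ corresponds to the global minimization considered in [9, Section 4].

To obtain bounds which do not depend on $w$, we average $L_\rho$ over several points so that the multiplier term drops out. This is the elementary half of the classical description of duality gaps by convex hulls.

**Lemma 3.1.** *Let $x^i\in U$, $p^i\in Z$ and $\pi_i\ge0$, $i=1,\dots,n$, satisfy $g(x^i)\le p^i$, $\sum_i\pi_i=1$ and $\sum_i\pi_ip^i=0$. Then*

$$E_\infty(\rho)\ge f(\bar x)-\sum_i\pi_if(x^i)-\frac\rho2\sum_i\pi_i\|p^i\|_Z^2.$$

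*Proof.* By (3), we have $\inf_UL_\rho(\cdot,w)\le f(x^i)+(w,p^i)+\frac\rho2\|p^i\|_Z^2$. Multiply by $\pi_i$ and sum. ∎

**Theorem 3.2.** *Suppose that (A1) and (A2) hold. Then the following statements are valid for all $\rho\ge1$.*

*(a) $E(\rho,w)\ge c\min\{\rho^{-1/(1+\alpha)},\|w\|_Z^{-2/\alpha}\}$ for all $w\ge0$.*

*(b) If $Q(h)<0$ for some $h\in X$, then $E_\infty(\rho)\ge c\rho^{-2/\alpha}$.*

*(c) If $U$ contains a feasible point $\hat x$ with $\mathcal L(\hat x)<f(\bar x)$, then $E_\infty(\rho)\ge c\rho^{-1/\alpha}$. Such a point exists if $Q(h)<0$ for some $h\in T$.*

*(d) If $Q(h)<0$ for some $h$ with $|g'(\bar x)h|\le C\sqrt\varphi$ on $\bar\Omega$, then $E_\infty(\rho)\ge c\rho^{-1/(1+\alpha)}$.*

*Proof.* Throughout the proof, $\tau>0$ is small.

(a): Choose $v$ with $f'(\bar x)v=-\int_A g'(\bar x)v\,d\mu=-2$. The point $x:=\bar x+\tau v$ satisfies $f(x)\le f(\bar x)-\tau$ and $g(x)\le C\tau-\varphi$. By (4) and (5),

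$$E(\rho,w)\ge\tau\big(1-C\|w\|_Z\tau^{\alpha/2}-C\rho\tau^{1+\alpha}\big).$$

Take $\tau$ to be a small multiple of the minimum in (a).

(b) and (d): For $\eta>0$, (A1) provides $v$ such that $z:=g'(\bar x)v+\frac12g''(\bar x)[h,h]$ takes values in $(-\eta,0)$ on $A$. We fix $\eta$ so small that

$$f'(\bar x)v+\tfrac12f''(\bar x)[h,h]=\tfrac12Q(h)-\int_Az\,d\mu<0.$$

Let $x^\pm:=\bar x\pm\tau h+\tau^2v$. Taylor expansion and (6) give

$$\tfrac12\big(f(x^+)+f(x^-)\big)\le f(\bar x)-c\tau^2,\qquad\tfrac12\big(g(x^+)+g(x^-)\big)=-\varphi+\tau^2z+o(\tau^2)\le0.$$

Put $p:=g_+(x^+)-g_+(x^-)$. Where $g(x^-)\le0$, we clearly have $g(x^+)\le p$. Where $g(x^-)>0$, we have $g(x^+)\le-g(x^-)=p$. By symmetry, $g(x^-)\le-p$. Lemma 3.1 with equal weights yields

$$E_\infty(\rho)\ge c\tau^2-\frac\rho2\|p\|_Z^2.$$

In (b), we have $g(x^\pm)\le C\tau-\varphi$, so $\|p\|_Z^2\le C\tau^{2+\alpha}$ by (5). Take $\tau$ to be a small multiple of $\rho^{-1/\alpha}$.

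In (d), Young's inequality gives

$$g(x^\pm)\le-\varphi+C\tau\sqrt\varphi+C\tau^2\le C\tau^2-\varphi/2,$$

so $\|p\|_Z^2\le C\tau^{4+2\alpha}$. Take $\tau^2$ to be a small multiple of $\rho^{-1/(1+\alpha)}$.

(c): As above, choose $v$ such that $z:=g'(\bar x)v+g(\hat x)$ is negative on $A$ and

$$f'(\bar x)v+f(\hat x)-f(\bar x)=\mathcal L(\hat x)-f(\bar x)-\int_Az\,d\mu<0.$$

Give $x^1:=\bar x+\tau v$ the weight $1-\tau$ and $x^2:=\hat x$ the weight $\tau$. The weighted mean of $f$ is at most $f(\bar x)-c\tau$, and (6) gives

$$(1-\tau)g(x^1)+\tau g(\hat x)=-\varphi+\tau(\varphi+z)+o(\tau)\le0.$$

Put $p^1:=g_+(x^1)$ and $p^2:=-\frac{1-\tau}{\tau}p^1$. The last inequality and the feasibility of $\hat x$ show that $g(\hat x)\le p^2$. By (5),

$$(1-\tau)\|p^1\|_Z^2+\tau\|p^2\|_Z^2=\frac{1-\tau}\tau\|p^1\|_Z^2\le C\tau^{1+\alpha}.$$

Hence $E_\infty(\rho)\ge c\tau-C\rho\tau^{1+\alpha}$. Take $\tau$ to be a small multiple of $\rho^{-1/\alpha}$.

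Finally, let $h\in T$ and $Q(h)<0$. By (A1), we may perturb $h$ so that also $g'(\bar x)h<0$ on $A$. Then $\hat x:=\bar x+\tau h$ is feasible by (6), and $\mathcal L(\hat x)=f(\bar x)+\frac{\tau^2}2Q(h)+o(\tau^2)<f(\bar x)$. ∎

The point $\hat x$ in (c) may be far from $\bar x$. If the subproblems are solved globally, a single such point forces an error of at least $c\rho^{-1/\alpha}$, even when (P) is convex near $\bar x$.

The pointwise condition in (d) implies $h\in N$. It is equivalent to $h\in N$ if $g'(\bar x)h$ is Lipschitz and $\varphi\ge c\operatorname{dist}(\cdot,A)^2$.

## 4 Upper Bounds

We now construct multipliers which attain the lower bounds. They are mollifications of $\mu$. Comparison with a mollified measure is a familiar device in convex optimization over measures, see [5]. Here the mollified multiplier must also compensate for the negative curvature of $\mathcal L$.

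Suppose that (A3) holds. For small $\delta>0$, let $\varepsilon:=\delta^{1/q}$ and

$$w_\delta(t):=\frac{\mu(B(t,\varepsilon))}{|B(t,\varepsilon)|},\qquad D_\delta(x):=\big(M_\varepsilon g(x)-g(x)\big)\big|_A.$$

**Lemma 4.1.** *Suppose that (A3) holds. Then $(w_\delta,z)=\int_AM_\varepsilon z\,d\mu$ for all $z\in Z$, and*

$$0\le w_\delta\le C\delta^{-\alpha},\qquad\|w_\delta\|_Z^2\le C\delta^{-\alpha}. \tag{8}$$

*If $r:=\|x-\bar x\|$ is small, then*

$$\int_A|D_\delta(x)|\,d\mu\le C(\delta+r\sqrt\delta),\qquad\int_AD_\delta(x)^2\,d\mu\le C(\delta^2+r^2\sqrt\delta). \tag{9}$$

*Proof.* The identity is Fubini's theorem. In particular, $\int_\Omega w_\delta=\mu(A)$. Together with $w_\delta\le C\varepsilon^{s-d}$, this gives (8).

With $z:=g(x)-g(\bar x)$, we have $D_\delta(x)=M_\varepsilon z-z-M_\varepsilon\varphi$ on $A$, and $0\le M_\varepsilon\varphi\le C\delta$ there. Now (9) follows from (2) and the pointwise bound $|M_\varepsilon z-z|\le Cr$. ∎

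**Theorem 4.2.** *Suppose that (A3) and (A4) hold and that $U$ is sufficiently small. Then there are $\delta_0,C_1>0$ such that the following statements are valid for large $\rho$ and $0<\delta\le\delta_0$.*

*(a) If $Q$ is positive on $X$, then $E(\rho,w_\delta)\le C\delta$.*

*(b) If $Q$ is positive on $T$, then $E(\rho,w_\delta)\le C(\delta+\rho^{-2/\alpha})$.*

*(c) If $Q$ is positive on $N$, then $E(\rho,w_\delta)\le C\delta$ whenever $\delta\ge C_1\rho^{-1/\alpha}$. Moreover, $E_0(\rho)\le C\rho^{-1/(1+\alpha)}$.*

*Proof.* Let $\psi(\xi)$ be $0$, $\xi_+^2$ and $\xi^2$ in (a), (b) and (c), respectively. Since $\mu$ has support $A$, the zero set of $\Psi(h):=\int_A\psi(g'(\bar x)h)\,d\mu$ is $X$, $T$ and $N$, respectively. On $A$, we have $g(x)=g'(\bar x)(x-\bar x)+O(r^2)$, where $r:=\|x-\bar x\|$. Lemma 2.3 and Taylor expansion therefore give $\theta>0$ such that, for small $U$,

$$\mathcal L(x)+\frac\theta2\int_A\psi(g(x))\,d\mu\ge f(\bar x)+cr^2\qquad\text{for all }x\in U. \tag{10}$$

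(a): By (4) and Lemma 4.1,

$$L_\rho(x,w_\delta)\ge\mathcal L(x)+\frac\rho2\|g_+(x)\|_Z^2-C(\delta+r\sqrt\delta). \tag{11}$$

Now use (10) and Young's inequality.

(b): By (8), there is $\sigma\asymp\rho^{-1/\alpha}$ with $2\theta w_\sigma\le\rho$. Jensen's inequality gives

$$\begin{aligned}\frac\rho2\|g_+(x)\|_Z^2&\ge\theta\,(w_\sigma,g_+(x)^2)\ge\theta\int_A\big(g(x)+D_\sigma(x)\big)_+^2\,d\mu\\&\ge\frac\theta2\int_Ag_+(x)^2\,d\mu-\theta\int_AD_\sigma(x)^2\,d\mu.\end{aligned}$$

Inserting this into (11) and using (9) and (10), we obtain

$$L_\rho(x,w_\delta)\ge f(\bar x)+cr^2-C\big(\delta+r\sqrt\delta+\sigma^2+r^2\sqrt\sigma\big).$$

For large $\rho$, the right-hand side is at least $f(\bar x)-C(\delta+\sigma^2)$.

(c): By (8), we can choose $C_1$ so that $\theta w_\delta\le\rho$. If $U$ and $\delta_0$ are small, then $g(x)\ge-1/\theta$ wherever $w_\delta>0$. The function $\xi+\frac\theta2\xi^2$ is increasing for $\xi\ge-1/\theta$. Hence every $p\ge g(x)$ satisfies

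$$w_\delta p+\frac\rho2p^2\ge w_\delta\Big(p+\frac\theta2p^2\Big)\ge w_\delta\Big(g(x)+\frac\theta2g(x)^2\Big)\quad\text{a.e.}$$

By (3), Jensen's inequality and the boundedness of $g$ on $U$,

$$P_\rho(g(x),w_\delta)\ge\int_A\Big(g(x)+\frac\theta2g(x)^2\Big)d\mu-C\int_A|D_\delta(x)|\,d\mu.$$

Now (9) and (10) give $L_\rho(x,w_\delta)\ge f(\bar x)+cr^2-C(\delta+r\sqrt\delta)\ge f(\bar x)-C\delta$.

For the last claim, (4) and Young's inequality give $P_{\rho/2}(z,w)\le P_\rho(z,0)+\|w\|_Z^2/\rho$. Hence

$$E_0(\rho)\le E(\rho/2,w_\delta)+C\delta^{-\alpha}/\rho.$$

Take $\delta:=\rho^{-1/(1+\alpha)}$, which exceeds $C_1(\rho/2)^{-1/\alpha}$ for large $\rho$. ∎

Inequality (10) also shows that $f$ grows quadratically on the feasible set near $\bar x$. Indeed, $\xi+\frac\theta2\psi(\xi)\le0$ for small $\xi\le0$.

## 5 The Exact Order of the Error

Cases (i)–(iv) and the function $\Gamma$ below refer to the table in the introduction.

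**Theorem 5.1.** *Assume one of the following.*

- *Conditions (A1)–(A4) hold, and $Q$ is as in case (i), (ii) or (iii).*
- *Conditions (A1) and (A2) hold with $\alpha=d/2$, and $\bar x$ is a local solution. Moreover, $g$ maps a neighborhood of $\bar x$ into a bounded subset of $C^2(\bar\Omega)$, and there is a direction $h$ as in Theorem 3.2 (d), so that $Q$ is as in case (iv).*

*Then, for every sufficiently small neighborhood $U$, relation (1) holds for all large $\rho$, uniformly in $R\in[0,\infty]$.*

*Proof.* The lower bound is contained in Theorem 3.2.

Consider the upper bound in cases (i)–(iii). In all three, $Q$ is positive on $N$, so $E_R(\rho)\le E_0(\rho)\le C\rho^{-1/(1+\alpha)}$. This settles $R=0$. Let $0<R<\infty$. By (8), there is $C_2$ such that $\|w_\delta\|_Z\le R$ whenever $C_2R^{-2/\alpha}\le\delta\le\delta_0$. If $C_2R^{-2/\alpha}\ge\rho^{-1/(1+\alpha)}$, the bound on $E_0$ suffices. Otherwise, apply Theorem 4.2 with $\delta:=C_2R^{-2/\alpha}$ in cases (i) and (ii), and with $\delta:=C_2R^{-2/\alpha}+C_1\rho^{-1/\alpha}$ in case (iii). Letting $R\to\infty$ gives the bound for $E_\infty$.

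In case (iv), we use the interpolation argument of [8]. Let $x\in U$ and $V:=\|g_+(x)\|_\infty>0$. If $U$ is small, the maximum of $g(x)$ is attained at an interior point $t^*$ close to $A$. Thus $g(x)(t)\ge V-C|t-t^*|^2$ on a ball of fixed radius around $t^*$, and $\|g_+(x)\|_Z^2\ge cV^{2+d/2}$. By (7),

$$E_R(\rho)\le E_0(\rho)\le\sup_{V\ge0}\big(CV-c\rho V^{2+\alpha}\big)\le C\rho^{-1/(1+\alpha)}.\qquad∎$$

For a fixed safeguard, even the leading constant is that of Moreau-Yosida regularization.

**Theorem 5.2.** *Suppose that $E_0(\rho)\asymp\rho^{-1/(1+\alpha)}$ for large $\rho$, as is the case under the assumptions of Theorem 5.1. If $\rho_k\to\infty$ and the estimates $w^k\ge0$ are bounded in $Z$, then $E(\rho_k,w^k)/E_0(\rho_k)\to1$.*

*Proof.* Let $w\ge0$, $\|w\|_Z\le R$ and $\eta>0$. From $(w+\rho z)_+\ge\rho z_+$, (4) and Young's inequality, we obtain

$$E_0((1+\eta)\rho)-\frac{R^2}{2\eta\rho}\le E(\rho,w)\le E_0(\rho)+\frac{R^2}{2\rho}.$$

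The function $E_0$ is a supremum of affine functions of $\rho$, hence convex. Therefore

$$E_0(\rho)-E_0((1+\eta)\rho)\le2\eta\big(E_0(\rho/2)-E_0(\rho)\big)\le C\eta E_0(\rho).$$

Since $\rho E_0(\rho)\to\infty$, the claim follows by letting first $\rho\to\infty$ and then $\eta\to0$. ∎

In this setting, no admissible choice of $w^k$ in [9, Algorithm 3.1] retains an advantage in the value error as $\rho_k\to\infty$.

Formula (1) also shows how fast a safeguard should grow. In case (iii), the order improves only when $R$ grows faster than $\rho^{\alpha/(2+2\alpha)}$, and it stops improving at $R\asymp\sqrt\rho$. The condition $\|w^k\|^2/\rho_k\to0$, which is used for elastic safeguards in [2], just excludes the optimal order.

## 6 Applications

We begin with two elementary families, which together realize all four cases. We then turn to optimal control.

### 6.1 Semi-Infinite Programs

Let $X:=\mathbb R^2$, $\Omega:=(-2,2)$, and

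$$f(x):=-x_1-x_2+x_1^2+x_2^2+2\gamma x_1x_2,\qquad g(x)(t):=\tfrac{1-t}2x_1+\tfrac{1+t}2x_2-(1-t^2)^2.$$

At $\bar x=0$, we have $A=\{-1,1\}$, $T=\{h\le0\}$ and $N=\{0\}$. The multiplier has unit mass at each contact point, and Assumption 2.1 holds with $\alpha=1/2$. Cases (i), (ii) and (iii) correspond to $|\gamma|<1$, $\gamma>1$ and $\gamma<-1$. For small $U$, the best error is $0$, of order $\rho^{-4}$, and of order $\rho^{-2}$, respectively. Every fixed safeguard gives the order $\rho^{-2/3}$.

The second family belongs to case (iv). A point can be a strict local solution in this case because the contact point moves with $x$. This is Kawasaki's envelope-like effect [11]. For $n\ge17$, let $\Omega:=(-1,1)$, $U:=(-\frac14,\frac14)^2$, and

$$f(x):=-x_1-(1-n^{-3})x_2^2,\qquad g(x)(t):=x_1+2x_2t-t^2.$$

**Theorem 6.1.** *For this problem, $\bar x=0$ is a local solution which satisfies (A1) and quadratic growth. For all large $\rho$,*

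$$E_\infty(\rho)\ge\Big(1-\frac{16}n\Big)E_0(\rho),\qquad E_0(\rho)=\frac35\Big(\frac3{4\rho}\Big)^{2/3}.$$

*Proof.* We have $A=\{0\}$, and (A1) is clear. With $V:=x_1+x_2^2$, we can write

$$g(x)(t)=V-(t-x_2)^2,\qquad f(x)=-V+n^{-3}x_2^2.$$

A point of $U$ is feasible exactly when $V\le0$, which gives quadratic growth.

On $U$, we have $\|g_+(x)\|_Z^2=\frac{16}{15}V_+^{5/2}$. For large $\rho$, the function $L_\rho(\cdot,0)$ is therefore minimized at $x_2=0$ and $V=V_\rho:=(3/(4\rho))^{2/3}$. The penalty term there equals $\frac25V_\rho$, and $E_0(\rho)=\frac35V_\rho$.

For $i=1,\dots,n$, let $x^i$ be the point with $V=V_\rho$ and $x_2=3i\sqrt{V_\rho}$. These points lie in $U$ for large $\rho$. The functions $b^i:=g_+(x^i)$ have disjoint supports. On the support of $b^j$, $j\ne i$, we have $g(x^i)\le-3V_\rho\le-b^j$. Lemma 3.1 thus applies with equal weights and $p^i:=b^i-\frac1{n-1}\sum_{j\ne i}b^j$. It gives

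$$E_\infty(\rho)\ge V_\rho\Big(1-\frac9n-\frac25\cdot\frac n{n-1}\Big)=E_0(\rho)\Big(1-\frac{15}n-\frac2{3(n-1)}\Big)\ge\Big(1-\frac{16}n\Big)E_0(\rho).\qquad∎$$

Thus no multiplier rule can guarantee a reduction of the Moreau-Yosida value error by a fixed fraction. This is so even for quadratic objectives in two variables with affine constraints.

### 6.2 An Optimal Control Problem with Contact along a Segment

Let $\Omega:=(0,1)^2$. We consider

$$\min\ \tfrac12\|y-y_d\|_Z^2+\tfrac12\|u\|_Z^2\quad\text{s.t.}\quad-\Delta y+a(y)=u,\quad y|_{\partial\Omega}=0,\quad y\ge y_c, \tag{12}$$

where $a(y):=K+3y-3y^2+y^3$ for a constant $K$. Since $a$ is increasing, (12) belongs to the class treated in [9, Section 7.3].

Let $X:=H^2(\Omega)\cap H_0^1(\Omega)$ with the norm $\|h\|:=\|\Delta h\|_Z$. The state equation is uniquely solvable [14], and its solution lies in $X$ because $\Omega$ is convex. By the inverse function theorem, $y\mapsto u$ is a smooth diffeomorphism from $X$ onto $Z$. We may therefore use $y$ as the variable, and distances between nearby states are comparable to those between their controls. This gives (P) with

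$$f(y):=\tfrac12\|y-y_d\|_Z^2+\tfrac12\|-\Delta y+a(y)\|_Z^2,\qquad g(y):=y_c-y.$$

The form $f''(y)$ does not depend on $y_d$ and is continuous in $y$. It has the structure required in (A4), since $X$ embeds compactly into $C(\bar\Omega)$. At $y=0$, it equals

$$Q_0(h):=\|(3-\Delta)h\|_Z^2-\Lambda\|h\|_Z^2,\qquad\Lambda:=6K-1.$$

The functions $e_j(t):=\sin(j\pi t_1)\sin(\pi t_2)$, $j=1,2$, are eigenfunctions of $(3-\Delta)^2$. Their eigenvalues are $\Lambda_1:=(3+2\pi^2)^2$ and $\Lambda_2:=(3+5\pi^2)^2$.

The next lemma lets us prescribe the contact set while keeping $Q$ close to $Q_0$.

**Lemma 6.2.** *Let $K\in\mathbb R$, and let $\mu_0\ge0$ be a nonzero finite measure with compact support $A\subset\Omega$. There are $m>0$, $y_d\in Z$ and an arbitrarily small $\bar y\in X$ such that $f'(\bar y)h=m\int_Ah\,d\mu_0$ for all $h\in X$.*

*Proof.* Define $p\in Z$ by $(p,-\Delta h)=m\int_Ah\,d\mu_0$ for all $h\in X$. For $\chi\in C_c^\infty(\Omega)$, let $\bar y\in X$ solve $-\Delta\bar y=p-K(1-\chi)$. Then $\|\bar y\|$ is small if $m$ and $\|1-\chi\|_Z$ are small.

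Put $\bar u:=-\Delta\bar y+a(\bar y)$. Since $X$ is an algebra, $\bar u-p=K\chi+a(\bar y)-K$ belongs to $X$. Hence $y_d:=\bar y-\Delta(\bar u-p)+a'(\bar y)\bar u$ belongs to $Z$, and

$$f'(\bar y)h=(\bar y-y_d,h)+(\bar u,-\Delta h+a'(\bar y)h)=(p,-\Delta h).\qquad∎$$

Given any continuous $\varphi\ge0$ with zero set $A$, we put $y_c:=\bar y-\varphi$. Then $y_c<0$ on $\partial\Omega$, and $\bar y$ is a KKT point with multiplier $\mu:=m\mu_0$. Condition (A1) holds because $C_c^\infty(\Omega)\subset X$, and $\bar y+e_1$ is a Slater point.

**Theorem 6.3.** *There is a problem of the form (12) with a Slater point and a local solution $\bar y$ which has a unique multiplier, satisfies quadratic growth, and has the following property. For every sufficiently small neighborhood $U$ of $\bar y$ and all large $\rho$,*

$$E_\infty(\rho)\asymp E_0(\rho)\asymp\rho^{-2/3}.$$

*Proof.* **Step 1: The data.** Let $I:=[b,1-b]$ with $0<b<\frac12$, and $A:=\{\frac12\}\times I$. For $h\in X$, let $h_0$ and $h_1$ be the traces of $h$ and $\partial_1h$ on $A$, viewed as functions of $t_2\in I$. Put

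$$\Psi(h):=\int_I(h_0^2+h_1^2),\qquad\Lambda(b):=\min\{\|(3-\Delta)h\|_Z^2\mid\|h\|_Z=1,\ \Psi(h)=0\}.$$

We claim that $\Lambda(b)>\Lambda_2$ for some $b$. Otherwise, the minimizers have a weak limit point $h\in X$ as $b\to0$. It satisfies $\|h\|_Z=1$, $\|(3-\Delta)h\|_Z^2\le\Lambda_2$, and $h=\partial_1h=0$ on the whole line $t_1=\frac12$. On either half of the square, $5\pi^2$ is the simple first Dirichlet eigenvalue of $-\Delta$. Hence $h$ is a multiple of $e_2$ on each half. The condition on $\partial_1h$ forces $h=0$, a contradiction.

Fix such a $b$, and choose $K$ so that $\Lambda_2<\Lambda<\Lambda(b)$. Then $Q_0(e_2)<0$, and by Lemma 2.3 the form $Q_0+\theta\Psi$ is coercive for some $\theta>0$. Apply Lemma 6.2 to the arc length measure on $A$, with $\bar y$ so small that

$$Q(e_2)<0\qquad\text{and}\qquad Q(h)+\theta\Psi(h)\ge c\|h\|^2\quad\text{for all }h\in X. \tag{13}$$

Finally, let $\varphi:=\kappa\operatorname{dist}(\cdot,A)^2$ with $\kappa:=m/(2\theta)$.

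**Step 2: The lower bound.** Condition (A2) holds with $\alpha=1/2$. The function $e_2$ is Lipschitz and vanishes on $A$, so $|e_2|\le C\sqrt\varphi$. Theorem 3.2 (d) gives $E_\infty(\rho)\ge c\rho^{-2/3}$.

**Step 3: Quadratic growth and the upper bound.** Let $y=\bar y+h$ with $r:=\|h\|$ small, and let $0<\varepsilon\le\frac14$. We test $g(y)=-\varphi-h$ with a function which follows the displaced contact set. Define $\zeta:=-h_1/(2\kappa)$ where $|h_1|\le\kappa/2$, and $\zeta:=0$ elsewhere on $I$. Put

$$\omega(t):=\frac{m-\frac\theta2h_0(t_2)}{2\varepsilon}\quad\text{if }t_2\in I\text{ and }\big|t_1-\tfrac12-\zeta(t_2)\big|<\varepsilon,$$

and $\omega(t):=0$ otherwise. For small $r$, we have $\omega\ge0$ and $\|\omega\|_Z^2\le C/\varepsilon$.

Let $H(t_2):=\|\partial_1^2h(\cdot,t_2)\|_{L^2(0,1)}$. For almost every $t_2\in I$, Taylor's formula gives

$$\big|h(\tfrac12+\xi,t_2)-h_0(t_2)-\xi h_1(t_2)\big|\le|\xi|^{3/2}H(t_2).$$

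Moreover, $-\kappa\zeta^2-\zeta h_1=h_1^2/(4\kappa)+O(|h_1|^3)$. The mean of $g(y)(\cdot,t_2)$ over the interval in the definition of $\omega$ is therefore

$$-h_0+\frac{h_1^2}{4\kappa}+O\Big(|h_1|^3+\varepsilon^2+\big(|h_1|^{3/2}+\varepsilon^{3/2}\big)H\Big).$$

The embedding and trace theorems give $\|h_0\|_\infty+\|h_1\|_{L^3(I)}+\|H\|_{L^2(I)}\le Cr$. Multiplying the mean by $m-\frac\theta2h_0$ and integrating over $I$, we obtain

$$(\omega,g(y))\ge-m\int_Ih_0+\frac\theta2\Psi(h)-C\big(r^{5/2}+\varepsilon^2+\varepsilon^{3/2}r\big).$$

We also have $f(y)=f(\bar y)+m\int_Ih_0+\frac12Q(h)+O(r^3)$. By (13) and Young's inequality, for all small $r$ and all $\varepsilon\le\frac14$,

$$f(y)+(\omega,g(y))\ge f(\bar y)+cr^2-C\varepsilon^2.$$

If $y$ is feasible, then $(\omega,g(y))\le0$, and $\varepsilon\to0$ gives quadratic growth. For arbitrary $y\in U$, we use $\frac\rho2\|g_+(y)\|_Z^2\ge(\omega,g(y))-\|\omega\|_Z^2/(2\rho)$ and obtain

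$$E_0(\rho)\le C\Big(\varepsilon^2+\frac1{\rho\varepsilon}\Big).$$

The choice $\varepsilon:=\rho^{-1/3}$ completes the proof. ∎

The function $\omega$ depends on $y$. The quadratic penalty adapts to the displaced contact set in this way, whereas a multiplier estimate has to be fixed before $y$ is chosen.

### 6.3 An Optimal Control Problem with One Contact Point

The state constraint in the experiment of [9, Section 7.3] has the shape of a pyramid. Accordingly, let $t^0:=(\frac12,\frac12)$ and

$$\varphi(t):=\tfrac12\big(|t_1-\tfrac12|+|t_2-\tfrac12|\big).$$

The smallest eigenvalue $\Lambda_1$ is simple, and $e_1(t^0)\ne0$. The minimum of $\|(3-\Delta)h\|_Z^2$ subject to $\|h\|_Z=1$ and $h(t^0)=0$ therefore exceeds $\Lambda_1$. Choose $\Lambda$ strictly between these two numbers. Lemma 2.3 and Lemma 6.2, applied to the Dirac measure at $t^0$, give a problem (12) with

$$f'(\bar y)h=mh(t^0),\qquad Q(e_1)<0,\qquad Q(h)+\theta h(t^0)^2\ge c\|h\|^2. \tag{14}$$

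The functional $h\mapsto M_\varepsilon h(t^0)-h(t^0)$ vanishes on affine functions. The Bramble-Hilbert lemma and scaling give

$$|M_\varepsilon h(t^0)-h(t^0)|\le C\varepsilon\|h\|. \tag{15}$$

Hence Assumption 2.1 holds with $s=0$, $q=1$ and $\alpha=2$. Since $e_1\in T$, we are in case (iii). Thus $\bar y$ is a local solution with quadratic growth, $E_\infty(\rho)\asymp\rho^{-1/2}$ and $E_0(\rho)\asymp\rho^{-1/3}$.

In this example, the lower bounds also hold for the distance to the solution. Let $U$ be a sufficiently small closed ball around $\bar y$, with radius $r_0$. Minimizers of $L_\rho(\cdot,w)$ over $U$ exist by weak lower semicontinuity.

**Theorem 6.4.** *For this problem, the following statements are valid for all large $\rho$.*

*(a) For every $w\ge0$, the control $u$ of any minimizer of $L_\rho(\cdot,w)$ over $U$ satisfies*

$$\|u-\bar u\|_Z\ge c\Big(\rho^{-1/2}+\min\{\rho^{-1/3},\|w\|_Z^{-1}\}\Big).$$

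*(b) There is $w\ge0$ for which every such control satisfies $\|u-\bar u\|_Z\le C\rho^{-1/2}$.*

*Proof.* Let $y=\bar y+h$ be a minimizer. It suffices to estimate $r:=\|h\|$.

(a): We may assume $r\le r_0/2$. Then $y$ is stationary, so $f'(y)v=(\lambda,v)$ for all $v\in X$, where $\lambda:=(w+\rho g(y))_+$. For small $\varepsilon$, let $\chi$ be a smooth cutoff supported in $B(t^0,\varepsilon)$, obtained by scaling, with $0\le\chi\le1$ and $\chi(t^0)=1$. Then $\|\chi\|_Z\le C\varepsilon$ and $\|\chi\|\le C/\varepsilon$.

Let $e$ be the positive multiple of $e_1$ with $\|e\|=r_0/2$. Since $Q(e_1)<0$ and $U$ is small, there is $\gamma>0$, independent of $y$, with $f(y+e)\le f(y)+(\lambda,e)-\gamma$. Minimality and $w+\rho g(y)\le\lambda$ give

$$0\le L_\rho(y+e,w)-L_\rho(y,w)\le(\lambda,e)-\gamma+P_\rho(-e,\lambda).$$

Using (3) with $p:=-\chi e\ge-e$, we obtain

$$\gamma\le(\lambda,(1-\chi)e)+C\rho\varepsilon^2.$$

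The function $v:=(1-\chi)e$ vanishes at $t^0$ and satisfies $\|v\|\le C/\varepsilon$. Hence

$$(\lambda,v)=\big(f'(y)-f'(\bar y)\big)v\le Cr/\varepsilon.$$

Taking $\varepsilon$ to be a small multiple of $\rho^{-1/2}$ gives $r\ge c\rho^{-1/2}$.

Next, we have $\lambda\le w+\rho(Cr-\varphi)_+$, so

$$m=f'(\bar y)\chi\le(\lambda,\chi)+Cr/\varepsilon\le C\big(\varepsilon\|w\|_Z+\rho r^3+r/\varepsilon\big).$$

Now take $\varepsilon$ to be a small multiple of $\min\{1,\|w\|_Z^{-1}\}$, so that the first term contributes at most $m/2$. Then $r\ge c\min\{\rho^{-1/3},\|w\|_Z^{-1}\}$. The two bounds together prove (a).

(b): Let $B:=B(t^0,\varepsilon)$ with $\rho|B|=\theta$. Put $w:=m/|B|+\rho\varphi$ on $B$ and $w:=0$ elsewhere. On $B$, we have $w+\rho g(y)=\rho(m/\theta-h)$, which is nonnegative if $U$ is small. Outside $B$, the penalty term is nonnegative and vanishes at $\bar y$. Therefore

$$0\ge L_\rho(y,w)-L_\rho(\bar y,w)\ge f(y)-f(\bar y)-mM_\varepsilon h(t^0)+\frac\theta2\big(M_\varepsilon h(t^0)\big)^2.$$

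By (14) and (15), the right-hand side is at least $cr^2-C\varepsilon r$. Hence $r\le C\varepsilon\le C\rho^{-1/2}$. ∎

Part (a) also applies to minimizers over $X$, since these either lie outside $U$ or minimize over $U$. With exact subproblem solutions, a control error $\eta$ therefore requires $\rho\ge c\eta^{-3}$ under a fixed safeguard, once $\eta$ is small. Without a safeguard, it still requires $\rho\ge c\eta^{-2}$, and this exponent is sharp.

## 7 Final Remarks

For thin contact sets, and under the assumptions of Theorem 5.1, we have determined how far the value error of the method in [9] can be reduced by the choice of the multiplier. A fixed safeguard gives the Moreau-Yosida error asymptotically. A growing safeguard improves the order until the limit $\Gamma(\rho)$, set by the nonconvexity of the problem, is reached. Theorems 6.1 and 6.3 show that this limit can be the Moreau-Yosida order itself.

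The results have several restrictions. We have not treated contact sets of positive measure, or the borderline cases in which $Q$ is nonnegative but not positive on $X$, $T$ or $N$. The multipliers in our upper bounds are built from the solution. They show that the lower bounds are sharp, but they do not define an algorithm. Apart from Theorem 6.4, the lower bounds concern values and, through Lemma 2.2, residuals, rather than distances to the solution. Finally, all statements refer to the undiscretized problem. On a fixed grid, the finite-dimensional theory applies once $\rho$ is large enough, so there is no conflict with the advantage observed in [9].
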